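# An Elementary Proof of the Spectral Error Bound for Randomized Sparse Matrix Compression in Cancer Radiotherapy

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy planning requires solving constrained optimization problems built on a large, dense matrix. Adeli, Tefagh, Jhanwar, and Zarepisheh sparsify this matrix by Randomized Minor-value Rectification (RMR). Their main theorem bounds both the number of surviving entries and the spectral error. Its proof invokes the matrix Bernstein inequality, and through it Lieb's concavity theorem. In this work, we prove the same theorem from first principles, with the same constants and for all matrix dimensions. We sort functions of the random samples by the number of samples they involve. One application of the Cauchy–Schwarz inequality then yields a scalar three-term recurrence, which is solved by an explicit formula. The proof uses no concentration theorem, no Golden–Thompson inequality, and no operator concavity or monotonicity.

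## 1 Introduction

A radiotherapy plan must deliver a prescribed dose to a tumor while sparing the surrounding organs. In the usual model, the patient is divided into $m$ voxels and the beams into $n$ beamlets. A vector $x$ of beamlet intensities produces the dose $Ax$, where $A\in\mathbb R^{m\times n}$ is the *dose influence matrix*. To optimize $x$ quickly, planners replace $A$ with a sparse matrix $S$. The resulting dose error is at most $\|A-S\|_2\|x\|_2$ for every plan, so one wants both $\mathrm{nnz}(S)$ and $\|A-S\|_2$ to be small.

Adeli et al. [1] designed RMR for this purpose. Their central guarantee, [1, Theorem 3.2], controls both quantities. Its proof computes two matrix variances, bounds them with the help of two auxiliary lemmas, and applies the matrix Bernstein inequality [15]. Most of the difficulty lies in that last step. The standard proof of the inequality combines Lieb's concavity theorem [12] with the operator monotonicity of the logarithm and the monotonicity of the trace exponential (see [18, Section 2]).

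In this study, we give a proof that needs none of these tools. It has three steps:

1. Multiplication by the error changes the number of samples that a function involves by at most one. Each of the three possible moves has a simple norm bound (Lemma A.1).
2. The resulting scalar recurrence has an explicit solution, which bounds all moments at once (Lemma A.2).
3. The covariance of each row of $S$ is at most $\epsilon^2I$, and it is singular because RMR preserves a signed row sum. This explains the parameter $\max(m,n-1)$ in the theorem.

Every step is proved in Appendix A. The references serve only for attribution and comparison.

## 2 Related Work

Entrywise sparsifiers are commonly analyzed with the matrix Bernstein inequality, as in Drineas and Zouzias [6] and Braverman et al. [5]. Keeping the large entries deterministically goes back to Arora et al. [3]. The techniques relevant to our proof fall into two categories.

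The first category works with traces of matrix functions. Ahlswede and Winter [2] introduced the matrix Laplace transform method, using the Golden–Thompson inequality. Oliveira [14] and Tropp [15] obtained Bernstein inequalities with the variance parameter needed here. Tropp's version, based on Lieb's theorem, supplies the constants in [1]. Mackey et al. [13] avoid Lieb's theorem through exchangeable pairs, and Tropp [17] bounds the expected norm by an elementary symmetrization argument. Both of these alternatives lose constants, so they do not directly give the threshold stated in [1].

The second category treats a random matrix as a deterministic operator and splits it into parts that raise and lower a degree. Such splittings are classical in operator algebras; see Haagerup and Pisier [8]. The closest work to ours is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti, and Wang [4], who use the Hermite degree to strengthen the noncommutative Khintchine inequality for Gaussian series. Our bound on the raising part is a counterpart of their Gaussian estimates. They also announce Bernstein-type inequalities by operator methods in forthcoming work, which we have not seen. Heidary [9] uses an operator model on a finite product space to analyze sparse subspace embeddings.

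Our proof belongs to the second category, and its ingredients are known.

- The orthogonal decomposition is due to Hoeffding [10] and Efron and Stein [7].
- The recurrence is that of the Charlier polynomials. It expresses a centered Poisson variable as a sum of creation, conservation, and annihilation operators, as in Hudson and Parthasarathy [11].
- The symmetric dilation, the final Chernoff step, and the bound of a covariance by an uncentered second moment are standard [16]. A similar variance calculation for $\ell_1$ row sampling appears in [5].

Our contribution is to show that, for bounded independent summands, the Hoeffding levels obey the Charlier recurrence as an inequality with no loss in the coefficients. This recovers the exact constants. The tail inequality itself is not new.

**Notations.** We write $\mathrm{nnz}(A)$ for the number of nonzero entries of $A=(a_{ij})$, and $\|A\|_1=\sum_{i,j}|a_{ij}|$. The symbol $\|\cdot\|_2$ is the Euclidean norm on vectors and the spectral norm on matrices. Standard basis vectors are denoted by $e_j$. For symmetric matrices, $C\preceq C'$ means that $C'-C$ is positive semi-definite. Logarithms are natural, and
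$$N=\max(m,n-1).$$

## 3 Algorithm Description

RMR leaves entries of magnitude above $\epsilon$ untouched. In each row, it divides the total magnitude of the other entries into equal portions and places those portions at random.

---

**Algorithm 1** Randomized Minor-value Rectification (Adeli et al. [1])

**input** $A\in\mathbb R^{m\times n}$ and $\epsilon>0$  
**output** $S\in\mathbb R^{m\times n}$

Start from $S=A$. For each row $i$:

1. Put $T_i=\{j:0<|a_{ij}|\le\epsilon\}$, $\Sigma_i=\sum_{j\in T_i}|a_{ij}|$, and $k_i=\lceil\Sigma_i/\epsilon\rceil$.
2. Set $S_{ij}=0$ for all $j\in T_i$.
3. For $t=1,\dots,k_i$, draw $j\in T_i$ with probability $|a_{ij}|/\Sigma_i$, independently of all other draws, and add $\mathrm{sign}(a_{ij})\,\Sigma_i/k_i$ to $S_{ij}$.

---

From now on, $S$ is the output of Algorithm 1. The following is Theorem 3.2 of [1]. We omit the case $\delta\ge1$, in which there is nothing to prove.

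**Theorem 3.1** (Absolute $\ell_2$-norm error). *For every $A\in\mathbb R^{m\times n}$, the following hold.*

*(a) Every outcome satisfies $\mathrm{nnz}(S)<m+\|A\|_1/\epsilon$.*

*(b) If $\tau>0$, $0<\delta<1$, and*
$$\epsilon=\frac{\tau}{3\sqrt2\,N}\left(\sqrt{1+\frac{9N}{\log\frac{m+n}{\delta}}}-1\right),$$
*then $\mathbb P\{\|A-S\|_2\ge\tau\}\le\delta$.*

We prove part (b) by showing that, for all $\epsilon,\tau>0$,
$$\mathbb P\{\|A-S\|_2\ge\tau\}\le(m+n)\exp\left(\frac{-\tau^2}{2N\epsilon^2+2\sqrt2\,\epsilon\tau/3}\right).\tag{1}$$

The argument also gives the other concentration estimate of Adeli et al., [1, Lemma 3.4], with their constant $4$ improved to $2$.

**Corollary 3.2** (Row-wise error). *For each row $i$, each fixed $x\ne0$, and each $c>0$,*
$$\mathbb P\{|((A-S)x)_i|\ge c\epsilon\|x\|_2\}\le2\exp\left(\frac{-c^2}{2+2\sqrt2\,c/3}\right).$$

Table 1 compares our route with earlier ones. Each gives a tail bound $d\exp(-\tau^2/Q)$ for the largest eigenvalue of a sum of independent, centered, symmetric $d\times d$ matrices. Here $R$ bounds the norm of each summand, and $\sigma^2$ bounds the norm of the total variance. Inequality (1) is the case $Q=2\sigma^2+2R\tau/3$, with $\sigma^2=N\epsilon^2$ and $R=\sqrt2\epsilon$.

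Table 1: Comparison of Routes to the Error Bound.

| Proof | Main tools | $Q$ |
|---|---|---|
| Oliveira [14] | Golden–Thompson inequality | $8\sigma^2+4R\tau$ |
| Mackey et al. [13] | Exchangeable pairs, trace inequalities | $3\sigma^2+2R\tau$ |
| Tropp [15], used in [1] | Lieb's theorem, operator monotonicity | $2\sigma^2+2R\tau/3$ |
| This work | Orthogonal projections, Cauchy–Schwarz | $2\sigma^2+2R\tau/3$ |

## 4 Limitations and Broader Impacts

Our argument needs independent summands and a two-sided bound on their eigenvalues. The approach through Lieb's theorem also covers one-sided bounds and martingales, but RMR requires neither. Our two lemmas use nothing specific to RMR, so they apply to other sparsifiers based on independent samples.

We do not reprove the subsequent optimization statements [1, Theorems 3.6 and 3.9]. These involve an optimizer of the sparsified problem, which depends on $S$, whereas Corollary 3.2 concerns a vector fixed in advance. Theorem 3.1 does apply to such an optimizer, since it bounds the dose error for all $x$ simultaneously. The algorithm is unchanged, and we make no experimental or clinical claims.

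## 5 Conclusion

We proved the sparsity and spectral error guarantee of RMR at full strength by elementary means. A three-term scalar recurrence replaces the matrix analysis behind the original proof. A single observation about row covariances replaces its two auxiliary lemmas and its variance computations.

## A Proofs

### A.1 Proof of Theorem 3.1

We first prove two lemmas about a sum $X=X_1+\dots+X_q$ of independent, real symmetric $d\times d$ matrices, each taking finitely many values. Assume that, for some $v>0$,
$$\mathbb E X_s=0,\qquad\|X_s\|_2\le1,\qquad\sum_s\mathbb E[X_s^2]\preceq vI.\tag{2}$$

Let $H$ be the finite-dimensional space of $\mathbb R^d$-valued functions of $(X_1,\dots,X_q)$, with inner product $\mathbb E[f^\top g]$ and norm $\|\cdot\|$. Let $E_s$ average over the $s$-th variable. The $E_s$ are commuting orthogonal projections, so $H$ is the orthogonal sum of their joint eigenspaces
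$$H_B=\{f: E_sf=0\text{ for }s\in B,\ \ E_sf=f\text{ for }s\notin B\},\qquad B\subseteq\{1,\dots,q\}.$$
Write $f_B$ for the component of $f$ in $H_B$. It depends only on the variables indexed by $B$. We call $\bigoplus_{|B|=\ell}H_B$ *level* $\ell$ and denote the orthogonal projection onto it by $P_\ell$. Thus $P_0f=\mathbb Ef$, and $P_\ell=0$ if $\ell<0$ or $\ell>q$.

**Lemma A.1** (Three-term inequality). *Under (2), every $f\in H$ and $\ell\ge0$ satisfy*
$$\|P_\ell Xf\|\le\sqrt{v\ell}\,\|P_{\ell-1}f\|+\ell\,\|P_\ell f\|+\sqrt{v(\ell+1)}\,\|P_{\ell+1}f\|.$$

*Proof.* Multiplication by $X_s$ is a self-adjoint contraction on $H$. It commutes with $E_r$ for $r\ne s$, and $E_sX_sE_s=0$ because $X_s$ is centered. Hence
$$X=U+M+U^*,\qquad U=\sum_sX_sE_s,\qquad M=\sum_s(I-E_s)X_s(I-E_s).$$

The $s$-th term of $M$ is a contraction that commutes with every $E_r$, including $E_s$. It therefore preserves each $H_B$, and it vanishes there unless $s\in B$. So $M$ preserves level $\ell$ and has norm at most $\ell$ on it.

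The $s$-th term of $U$ vanishes on $H_B$ if $s\in B$. Otherwise it sends $f_B$ to $X_sf_B\in H_{B\cup\{s\}}$. So $U$ maps level $\ell$ into level $\ell+1$. For $f$ in level $\ell$, orthogonality and the Cauchy–Schwarz inequality give
$$\|Uf\|^2=\sum_{|B'|=\ell+1}\Big\|\sum_{s\in B'}X_sf_{B'\setminus\{s\}}\Big\|^2\le(\ell+1)\sum_{|B|=\ell}\ \sum_{s\notin B}\|X_sf_B\|^2\le(\ell+1)\,v\,\|f\|^2.$$
The last step uses (2) and the identity $\|X_sf_B\|^2=\mathbb E\big[f_B^\top\,\mathbb E[X_s^2]\,f_B\big]$, which holds because $f_B$ is independent of $X_s$ for $s\notin B$.

By adjointness, $U^*$ vanishes on level $0$ and maps level $\ell+1$ into level $\ell$ with norm at most $\sqrt{v(\ell+1)}$. Now apply the triangle inequality to
$$P_\ell Xf=UP_{\ell-1}f+MP_\ell f+U^*P_{\ell+1}f.\qquad\square$$

**Lemma A.2** (Tail bound). *Under (2), every $h>0$ satisfies*
$$\mathbb P\{\lambda_{\max}(X)\ge h\}\le d\exp\left(\frac{-h^2}{2v+2h/3}\right).$$

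*Proof.* Put $g_{-1}=0$ and, for $\ell\ge0$,
$$g_\ell(\theta)=\sqrt{v^\ell/\ell!}\;(e^\theta-1)^\ell\exp\big(v(e^\theta-1-\theta)\big).$$
Differentiating, and writing $e^\theta=1+(e^\theta-1)$, gives
$$g_\ell'=\sqrt{v\ell}\,g_{\ell-1}+\ell\,g_\ell+\sqrt{v(\ell+1)}\,g_{\ell+1}.\tag{3}$$
These are exactly the coefficients of Lemma A.1. We claim that every constant unit vector $u$ satisfies
$$\|P_\ell X^pu\|\le g_\ell^{(p)}(0)\qquad\text{for all }p,\ell\ge0.$$
For $p=0$, both sides equal $1$ if $\ell=0$ and vanish otherwise. To pass from $p$ to $p+1$, apply Lemma A.1 to $f=X^pu$ and compare with the $p$-th derivative of (3) at $0$.

The case $\ell=0$ gives $u^\top\mathbb E[X^p]u\le g_0^{(p)}(0)$, so $\mathbb E\operatorname{tr}X^p\le d\,g_0^{(p)}(0)$. Summing the Taylor series of the entire function $g_0$ yields $\mathbb E\operatorname{tr}e^{\theta X}\le d\,g_0(\theta)$ for $\theta\ge0$.

Since $e^{\theta\lambda_{\max}(X)}\le\operatorname{tr}e^{\theta X}$, Markov's inequality gives, for $0<\theta<3$,
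$$\mathbb P\{\lambda_{\max}(X)\ge h\}\le d\exp\big(v(e^\theta-1-\theta)-\theta h\big)\le d\exp\left(\frac{v\theta^2}{2(1-\theta/3)}-\theta h\right).$$
The second inequality uses $p!\ge2\cdot3^{p-2}$ for $p\ge2$. At $\theta=h/(v+h/3)$, the last exponent equals $-\theta h/2$, as required. $\square$

We can now prove Theorem 3.1.

*Proof.* (a) Row $i$ of $A$ has at most $(\sum_j|a_{ij}|-\Sigma_i)/\epsilon$ entries of magnitude above $\epsilon$. Sampling creates at most $k_i<\Sigma_i/\epsilon+1$ further nonzero entries. Summing over the rows proves the claim.

(b) Rows with $T_i=\emptyset$ contribute no error, and for them we set $C_i=0$. For any other row, let $w_i=\Sigma_i/k_i\le\epsilon$. The $t$-th draw adds the vector $z_{it}=w_i\,\mathrm{sign}(a_{ij})e_j$ to that row, where $j$ is the sampled index. Define
$$y_{it}=z_{it}-\mathbb Ez_{it},\qquad C_i=\sum_{t=1}^{k_i}\mathbb E[y_{it}y_{it}^\top].$$
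Since $\sum_t\mathbb Ez_{it}=\sum_{j\in T_i}a_{ij}e_j$, we have $S-A=\sum_{i,t}e_iy_{it}^\top$. We need three facts.

- Both $z_{it}$ and $\mathbb Ez_{it}$ have length at most $\epsilon$, and their inner product is nonnegative. Hence $\|y_{it}\|_2\le\sqrt2\,\epsilon$.
- A covariance is at most the uncentered second moment, so
$$C_i\preceq\sum_t\mathbb E[z_{it}z_{it}^\top]=w_i\sum_{j\in T_i}|a_{ij}|\,e_je_j^\top\preceq\epsilon^2I.$$
- The inner product of $z_{it}$ with the nonzero vector $(\mathrm{sign}\,a_{ij})_j$ is always $w_i$. Hence $C_i$ is singular, and $\operatorname{tr}C_i\le(n-1)\epsilon^2$.

Consider the independent, centered, symmetric matrices of order $m+n$ given by
$$X_{it}=\frac1{\sqrt2\,\epsilon}\begin{pmatrix}0&e_iy_{it}^\top\\ y_{it}e_i^\top&0\end{pmatrix}.$$
The three facts give $\|X_{it}\|_2\le1$ and
$$\sum_{i,t}\mathbb E[X_{it}^2]=\frac1{2\epsilon^2}\begin{pmatrix}\mathrm{diag}(\operatorname{tr}C_1,\dots,\operatorname{tr}C_m)&0\\0&\sum_iC_i\end{pmatrix}\preceq\frac N2\,I.$$
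The largest eigenvalue of $\sum_{i,t}X_{it}$ is $\|A-S\|_2/(\sqrt2\epsilon)$. Lemma A.2 with $v=N/2$ and $h=\tau/(\sqrt2\epsilon)$ therefore gives (1).

Finally, put $L=\log\frac{m+n}\delta$. The prescribed $\epsilon$ satisfies $(1+3\sqrt2N\epsilon/\tau)^2=1+9N/L$, which rearranges to
$$2N\epsilon^2+2\sqrt2\,\epsilon\tau/3=\tau^2/L.$$
So the right-hand side of (1) equals $(m+n)e^{-L}=\delta$. $\square$

### A.2 Proof of Corollary 3.2

*Proof.* The scalars $y_{it}^\top x/(\sqrt2\epsilon\|x\|_2)$, for $1\le t\le k_i$, are independent, centered, and at most $1$ in magnitude. Their variances add up to $x^\top C_ix/(2\epsilon^2\|x\|_2^2)\le1/2$, and their sum is $((S-A)x)_i/(\sqrt2\epsilon\|x\|_2)$. Apply Lemma A.2 to these scalars and to their negatives, with $d=1$, $v=1/2$, and $h=c/\sqrt2$, and add the two bounds. $\square$
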